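# A Short Proof of Optimal Sparse Recovery by Implicit Regularization

Claude

*Autonomous unpublished manuscript*

## Abstract

Vaškevičius, Kanade and Rebeschini proved coordinate-wise error bounds for early-stopped gradient descent on a quadratically parametrized least squares problem under the restricted isometry property. We give a short, self-contained proof of their theorem. It consists of one induction on time, followed by a linear contraction estimate. The proof covers arbitrary signs, arbitrary noise and the whole original range of step sizes. It also removes the condition number from the restricted isometry assumption and the smallest signal entry from the assumption on the initialization. The same method reproves their guarantee for increasing step sizes.

## 1 Introduction

Sparse linear regression asks for an estimate of a vector $w^\star\in\mathbb R^d$ with $k\ge1$ non-zero entries from observations $y=Xw^\star+\xi$. Here $X$ is an $n\times d$ matrix, $\xi$ is noise, and $d$ may be much larger than $n$. Classical estimators such as the lasso [7] obtain sparsity from a penalty.

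Vaškevičius, Kanade and Rebeschini [8] showed that the penalty can be dropped. They write $w=u\odot u-v\odot v$, run gradient descent on $(u,v)$ from a small initialization, and stop early. Under the restricted isometry property (RIP), their main theorem [8, Theorem 1] bounds the error in every coordinate. It yields the minimax rate under sub-linear sparsity, and a dimension-independent rate for strong signals.

Their proof uses seventeen lemmas and two propositions. It develops a convergence theory for scalar multiplicative recursions, extends it to small perturbations, large perturbations and negative targets, and combines the pieces by induction over dyadic error scales.

### 1.1 Our Contributions

We prove the theorem without that convergence theory, using two observations.

1. Each update replaces the error in a coordinate by a convex combination of that error and a perturbation. An error that is large now must therefore have been large, with the same sign, for a long time. That would have made $u_i$ or $v_i$ grow by more than its range allows.
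2. A coordinate outside the support is controlled by the *signed* sum of its gradients. By linearity, this sum is a small fraction of the corresponding sums on the support, up to noise. Those sums are bounded by the same range estimate.

The resulting theorem is stronger than the original. An RIP constant of order $1/\sqrt k$ suffices, whereas [8] loses a further logarithm of the effective condition number. We also drop the condition $\alpha\le\sqrt{w^\star_{\min}}/2$ on the initialization, which the authors of [8] expected to be unnecessary. Finally, the same three lemmas give their result on increasing step sizes [8, Theorem 3].

### 1.2 Related Work

**Sparse Recovery.** The RIP is due to Candès and Tao [2]. Bounding a dual vector outside the support by its values on the support is the standard route to support recovery for the lasso [12]. Osher, Ruan, Xiong, Yao and Yin [6, Theorem 3.1] apply this idea to the time-integrated gradient of a Bregman inverse scale space flow. Our second observation adapts their argument to multiplicative updates.

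**Implicit Regularization/Bias.** Zhao, Yang and He [11] independently studied a closely related parametrization. Li, Nguyen, Hegde and Wong [5] extend the approach of [8] to deeper parametrizations, under a coherence assumption that depends on the condition number. Declèves, Boursier and Flammarion [3] prove early-stopping guarantees for a limiting gradient flow trajectory with Gaussian design.

The accumulated gradient is the dual variable in the mirror descent view of these methods [9, 10], and Berthier [1] relates their trajectories to the lasso path. Even, Pesme, Gunasekar and Flammarion [4] show that discrete steps shrink the effective initialization through accumulated squared gradients. Our range estimate bounds this effect.

From [8] we keep the inequality $u_iv_i\le\alpha^2$, the $\ell_\infty$ consequence of the RIP, the splitting of the gradient into an error and a perturbation, and a separate final stage for strong signals. Our error bound of order $1/t$ is a smooth version of their dyadic schedule. Lemma A.2 extends their observation that iterates stay in a tube around the target, which they prove for perturbations smaller than the target. No result from any of these papers is used without proof.

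## 2 Model and Algorithms

Throughout, $\|\cdot\|$ is the $\ell_\infty$ norm, $\odot$ is the coordinate-wise product, and $\vee,\wedge$ denote maximum and minimum. Let $S$ be the support of $w^\star$. The vector $x_S$ agrees with $x$ on $S$ and is zero elsewhere.

**Definition 1 (RIP).** The matrix $X/\sqrt n$ satisfies the $(k+1,\delta)$-RIP if
$$(1-\delta)\|x\|_2^2\le\|Xx\|_2^2/n\le(1+\delta)\|x\|_2^2$$
for all $(k+1)$-sparse vectors $x$.

Start from $u_0=v_0=\alpha\mathbf 1$, and put
$$w_t=u_t\odot u_t-v_t\odot v_t,\qquad g_t=X^{\mathsf T}(Xw_t-y)/n .$$
Gradient descent on $\|Xw-y\|_2^2/n$ in the variables $(u,v)$, with step sizes $\eta_{t,i}$, is
$$u_{t+1,i}=u_{t,i}(1-h_{t,i}),\qquad v_{t+1,i}=v_{t,i}(1+h_{t,i}),\qquad h_{t,i}=4\eta_{t,i}\,g_{t,i}.\tag{1}$$

Fix a precision $\varepsilon>0$ and write
$$M=w^\star_{\max}=\|w^\star\|,\qquad m=w^\star_{\min}=\min_{i\in S}|w^\star_i|,\qquad L=\log(1/\alpha),$$
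$$q=X^{\mathsf T}\xi/n,\qquad \nu=\|q\|+\varepsilon,\qquad \kappa^{\rm eff}=\frac{M}{m\vee\varepsilon\vee\|q\|}.$$

The two algorithms of [8] are as follows.

**Algorithm 1.** Run (1) with $\eta_{t,i}=\eta$ for all $t$ and $i$.

**Algorithm 2.** Given $\tau\in\mathbb N$ and $\hat z\in[M,2M]$, run (1) with initial step sizes $1/(20\hat z)$. At each time $t=j\tau\lceil L\rceil$ with integer $j\ge2$, double the step size of every coordinate $i$ for which $u_{t,i}^2\vee v_{t,i}^2\le2^{-j-1}\hat z$.

For both algorithms we assume
$$0<\alpha\le\frac{\varepsilon\wedge1}{3(d\vee M)}.\tag{2}$$

## 3 Main Results

**Theorem 1.** *Suppose that $X/\sqrt n$ satisfies the $(k+1,\delta)$-RIP with $\delta\le1/(128\sqrt k)$, that (2) holds, and that $0<\eta\le1/(20M)$. Put $\zeta=m\vee300\nu$. Let $T=\lceil21L/(\eta\zeta)\rceil$ if $\zeta\le M$, and $T=0$ otherwise. Then Algorithm 1 satisfies*
$$|w_{T,i}-w_i^\star|\le\begin{cases}300\nu&\text{if }i\in S\text{ and }m<300\nu,\\[2pt] |q_i|+2\delta\sqrt k\,\|q_S\|+\varepsilon&\text{if }i\in S\text{ and }m\ge300\nu,\\[2pt] \alpha&\text{if }i\notin S.\end{cases}$$

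This contains [8, Theorem 1]. That theorem has the same condition on $\eta$ and assumes, with a sufficiently small implied constant,
$$\delta\lesssim\frac1{\sqrt k\,(1\vee\log\kappa^{\rm eff})},\qquad \alpha\le\frac{\varepsilon^2\wedge\varepsilon\wedge1}{(2d+1)^2\vee M^2}\wedge\frac{\sqrt m}2 .$$
These conditions imply ours, since $(2d+1)^2\vee M^2\ge3(d\vee M)$. Our stopping time is $O(\kappa^{\rm eff}L/(\eta M))$, as in [8]. The two bounds on the support agree with theirs up to absolute constants. Outside the support we obtain $\alpha$ in place of $\sqrt\alpha$.

Summing squares gives $\|w_T-w^\star\|_2^2\lesssim k(\|q\|^2+\varepsilon^2)$, and $q$ can be replaced by $q_S$ when $m\ge300\nu$. The rates for sub-Gaussian noise then follow from a union bound, as in [8].

The next result is [8, Theorem 3]. We write $1\vee\log\kappa^{\rm eff}$ in the iteration count so that it is meaningful for small $\kappa^{\rm eff}$.

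**Theorem 2.** *Suppose that $X/\sqrt n$ satisfies the $(k+1,\delta)$-RIP with $\delta\le10^{-6}/(\sqrt k\,(1\vee\log\kappa^{\rm eff}))$ and that (2) holds. Run Algorithm 2 with $\tau=1000$. At some time $T=O((1\vee\log\kappa^{\rm eff})L)$, the bounds of Theorem 1 hold with $300$ replaced by $10^6$.*

## 4 Proof Sketch

We show by induction on $t$ that the error on $S$ is at most
$$r_t=M\wedge\frac{10L}{\eta t}$$
and that the entries outside $S$ are at most $\alpha$. The induction continues until $r_t$ reaches a constant multiple of the noise level. Each inductive step has three parts.

**Range.** An update multiplies $u_iv_i$ by $1-h_{t,i}^2$. Since $\sum_t(\eta r_t)^2=O(L)$, both factors stay in $[\alpha^{22},\alpha^{-1}]$.

**Outside the Support.** The signed sum $H=\sum_{s<t}h_s$ satisfies $u_{t,i}\le\alpha e^{-H_i}$ and $v_{t,i}\le\alpha e^{H_i}$. The range therefore forces $\|H\|\le21L$. The RIP improves this to $L/2$ outside $S$, and the same two inequalities then give $|w_{t,i}|\le\alpha$. Bounding the gradients one at a time would produce a harmonic sum, which is the source of the logarithm in [8].

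**On the Support.** An error exceeding $r_t$ at time $t$ must have exceeded $r_t$, with a fixed sign, since time $t/5$. One factor would then have grown by more than $\alpha^{-23}$, which the range forbids.

For strong signals, every coordinate on $S$ eventually has size at least $m/2$. From then on the iteration contracts towards the least squares solution on $S$.

## 5 Further Improvements

**Other Designs.** The matrix $X$ enters the proofs only through inequality (4) below. If $X/\sqrt n$ has unit columns and coherence $\mu$, that inequality holds with $\gamma=k\mu$. Theorem 1 therefore also holds when $\mu\le1/(128k)$, with $k\mu$ in place of $\delta\sqrt k$.

**Remaining Losses.** The condition $\delta\lesssim1/\sqrt k$ still requires a sample size quadratic in $k$ for Gaussian designs. Theorem 2 retains the logarithmic factor in its RIP assumption. We have not optimized the constants.

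# Appendix

Appendix A contains the entire proof of Theorem 1. Appendix B reuses its lemmas to prove Theorem 2.

## A Proof of Theorem 1

### A.1 Set Up

Assumption (2) gives
$$\alpha\le\tfrac13,\qquad L>1,\qquad d\alpha\le\tfrac\varepsilon3,\qquad M\alpha\le\tfrac{\varepsilon\wedge1}3,\qquad 9\alpha^2\le3\alpha\le\nu.\tag{3}$$

Let $A=X^{\mathsf T}X/n$ and $\gamma=\delta\sqrt k\le1/128$. Every $x\in\mathbb R^d$ satisfies
$$\|Ax-x_S\|\le\gamma\|x_S\|+d\|x_{S^c}\|.\tag{4}$$
Indeed, the principal submatrix of $A-I$ on $S\cup\{i\}$ has spectral norm at most $\delta$, so $|((A-I)x_S)_i|\le\delta\|x_S\|_2\le\gamma\|x_S\|$. Also, every entry of $A-I$ has absolute value at most $\delta\le1$, so $|(Ax_{S^c})_i|\le(1+d-k)\|x_{S^c}\|$.

Define the error on the support and the perturbation by
$$e_t=(w_t-w^\star)_S,\qquad b_t=g_t-e_t .$$
Since $g_t=A(w_t-w^\star)-q$, inequality (4) gives
$$\|b_t\|\le\gamma\|e_t\|+\nu\qquad\text{whenever }\|(w_t)_{S^c}\|\le\alpha.\tag{5}$$

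### A.2 Technical Lemmas

Call step $s$ *stable* if for every coordinate $i$ there is a number $Q\in[9\alpha^2,2M]$ such that
$$\eta_{s,i}\le\frac1{20Q},\qquad|w_{s,i}|\le2Q,\qquad|g_{s,i}|\le\frac{5Q}4 .$$
All three lemmas assume that every step $s<t$ is stable. The first two concern a single coordinate $i$, whose index we omit.

**Lemma A.1 (One step).** *For $s\le t$ we have $0<u_s,v_s\le1/\alpha$ and $u_sv_s\le\alpha^2$. For $s<t$ we have $|h_s|\le1/4$ and*
$$w_{s+1}=w_s-D_sg_s\qquad\text{with}\qquad7\eta_s|w_s|\le D_s\le1 .$$

*Proof.* Stability gives $|h_s|\le1/4$. Hence both factors stay positive, and $u_{s+1}v_{s+1}=u_sv_s(1-h_s^2)\le\alpha^2$. Therefore, for $s<t$,
$$|w_s|\le u_s^2+v_s^2=|w_s|+2(u_s\wedge v_s)^2\le2Q+2\alpha^2\le20Q/9 .$$
Expanding the squares in (1) gives the stated update with
$$D_s=4\eta_s\big[u_s^2(2-h_s)+v_s^2(2+h_s)\big].$$
This lies between $7\eta_s(u_s^2+v_s^2)$ and $9\eta_s(u_s^2+v_s^2)\le1$. Finally, $u_{s+1}^2$ and $v_{s+1}^2$ are at most $(5/4)^2\cdot20Q/9\le8M\le\alpha^{-2}$, by (3). ∎

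**Lemma A.2 (Looking backwards).** *Let $i\in S$. Suppose that $|e_t|>r$ and that $|b_s|\le r$ for $t_0\le s<t$. Then $e_{t_0},\dots,e_t$ all have the same sign and exceed $r$ in absolute value.*

*Proof.* By Lemma A.1, $e_{s+1}=(1-D_s)e_s+D_s(-b_s)$ is a convex combination. Thus $e_s\le r$ implies $e_{s+1}\le r$, and $e_s\ge-r$ implies $e_{s+1}\ge-r$. ∎

The third lemma is needed only for strong signals.

**Lemma A.3 (Final contraction).** *Suppose that $\|e_{t_0}\|+2\nu\le M$. Suppose also that $\|(w_s)_{S^c}\|\le\alpha$ and $D_{s,i}\ge\rho>0$ for all $t_0\le s<t$ and $i\in S$. If $t-t_0\ge2L/\rho$, then*
$$|e_{t,i}|\le|q_i|+2\gamma\|q_S\|+\varepsilon\qquad\text{for all }i\in S.$$

*Proof.* By (4), the principal submatrix of $A$ on $S$ is invertible. Let $x$ be supported on $S$ with $(Ax)_S=q_S$, so that $w^\star+x$ is the least squares solution on $S$. For $i\in S$, (4) gives $|q_i-x_i|\le\gamma\|x\|$. Hence $\|x\|\le2\|q_S\|$ and $|x_i|\le|q_i|+2\gamma\|q_S\|$.

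Put $f_s=e_s-x$, so $\|f_{t_0}\|\le M$. For $i\in S$ we have $g_{s,i}=(A(w_s-w^\star-x))_i$, and (4) gives $|g_{s,i}-f_{s,i}|\le\|f_s\|/2+d\alpha$. Therefore
$$|f_{s+1,i}|=|f_{s,i}-D_{s,i}g_{s,i}|\le(1-D_{s,i}/2)\|f_s\|+D_{s,i}\,d\alpha .$$
So if $\|f_s\|\le2d\alpha+a$ with $a\ge0$, then $\|f_{s+1}\|\le2d\alpha+(1-\rho/2)a$. Iterating and using (3), we get $\|f_t\|\le2d\alpha+Me^{-L}\le\varepsilon$. ∎

### A.3 The Key Proposition

**Proposition 1.** *Under the assumptions of Theorem 1, let $r_0=M$ and $r_t=M\wedge\frac{10L}{\eta t}$ for $t\ge1$. If $r_t\ge128\nu$, then all steps $s<t$ are stable and*
$$\|e_t\|\le r_t,\qquad\|(w_t)_{S^c}\|\le\alpha.\tag{6}$$

*Proof.* We use induction on $t$. The case $t=0$ holds because $w_0=0$. Let $t\ge1$ satisfy $r_t\ge128\nu$. Since $r_s$ is non-increasing, we may assume (6) at all times $s<t$. By (5),
$$\|b_s\|\le\frac{r_s}{64},\qquad\|g_s\|\le\frac{65}{64}\,r_s\qquad(s<t).\tag{7}$$
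Also $\|w_s\|\le2M$ and $9\alpha^2\le\nu\le M$. Thus all steps $s<t$ are stable, with $Q=M$.

*Step 1: the range.* Since $|h_{s,i}|\le1/4$, (7) gives
$$-\log(1-h_{s,i}^2)\le\tfrac{16}{15}h_{s,i}^2\le18(\eta r_s)^2 .$$
Moreover,
$$\sum_{s\ge0}(\eta r_s)^2\le\frac1{400}+\int_0^\infty\Big(\frac1{20}\wedge\frac{10L}s\Big)^2ds=\frac1{400}+L .$$
Hence $u_{s,i}v_{s,i}\ge\alpha^2e^{-19L}=\alpha^{21}$ for $s\le t$. Both factors are at most $1/\alpha$, so
$$\alpha^{22}\le u_{s,i},v_{s,i}\le\alpha^{-1}\qquad\text{for all }i\text{ and all }s\le t.\tag{8}$$

*Step 2: outside the support.* Let $H=\sum_{s<t}h_s$. From (1) and $1+a\le e^a$,
$$u_{t,i}\le\alpha e^{-H_i},\qquad v_{t,i}\le\alpha e^{H_i}.\tag{9}$$
Together with (8), this gives $\|H\|\le21L$.

By linearity, $H=Ax-4\eta tq$, where $x=4\eta\sum_{s<t}(w_s-w^\star)$. We have $\|x_{S^c}\|\le4\eta t\alpha$ and $\eta t\nu\le\eta tr_t/128\le10L/128$. So (4) gives
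$$\|H-x_S\|\le\gamma\|x_S\|+4\eta t\nu\le\frac{\|x_S\|+40L}{128}.$$
On $S$, this inequality and $\|H\|\le21L$ imply $\|x_S\|\le22L$. For $i\notin S$ it then gives $|H_i|\le62L/128\le L/2$. By (9), $u_{t,i}^2$ and $v_{t,i}^2$ are both at most $\alpha$, and so is $|w_{t,i}|$.

*Step 3: on the support.* Suppose that $|e_{t,i}|>r_t$ for some $i\in S$. If $r_t=M$, then Lemma A.2 and (7) give $|e_{0,i}|>M$, which is false. So $r_t<M$, which means that $\eta tr_t=10L$ and $t>200$.

Let $t_0=\lceil t/5\rceil\le t/4$. For $t_0\le s<t$ we have $r_s\le5r_t$, so $|b_{s,i}|\le r_t/10$ by (7). By Lemma A.2, the gradients $g_{s,i}=e_{s,i}+b_{s,i}$ at these times all have the same sign, and $|h_{s,i}|\ge3.6\,\eta r_t$. Thus one fixed factor, $u_i$ or $v_i$, is multiplied by $1+|h_{s,i}|$ at each of these steps.

Since $\log(1+a)\ge7a/8$ on $[0,1/4]$, the logarithm of this factor increases by at least
$$\frac{3t}4\cdot\frac78\cdot3.6\,\eta r_t=23.625\,L>23L .$$
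This contradicts (8). ∎

### A.4 Proof of Theorem 1

If $\zeta>M$, then $m\le M<300\nu$, and $w_0=0$ satisfies the claim.

Otherwise $L/(\eta\zeta)\ge20$, so $T\le22L/(\eta\zeta)$ and
$$128\nu\le\tfrac{10}{22}\zeta\le r_T\le\zeta .$$
Proposition 1 therefore applies at all times up to $T$. It proves the bound outside $S$, and the bound on $S$ when $m<300\nu$.

Now suppose that $m\ge300\nu$, so that $\zeta=m$. Put $t_0=\lceil20L/(\eta m)\rceil$. For $t_0\le s<T$ we have $\|e_s\|\le m/2$. Hence $|w_{s,i}|\ge m/2$ for $i\in S$, and Lemma A.1 gives $D_{s,i}\ge\rho:=7\eta m/2$. Finally,
$$\|e_{t_0}\|+2\nu\le M,\qquad T-t_0\ge\frac L{\eta m}-1\ge\frac{2L}\rho .$$
Lemma A.3 gives the remaining bound. ∎

## B Proof of Theorem 2

We repeat the induction with a bound that halves from one epoch to the next. Here the assumption on $\delta$ lets us sum the absolute values of the perturbations, as in [8].

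Put $\zeta=m\vee10^6\nu$. If $\zeta>M$, take $T=0$ as before. Otherwise let $R_j=2^{-j}\hat z$, and let $J$ be the least integer with $R_J\le\zeta/4$. Then $J\ge2$, $R_J>\zeta/8$ and $2^J\le16\kappa^{\rm eff}$. Consequently $J+1\le7(1\vee\log\kappa^{\rm eff})$, and
$$(J+1)\gamma\le10^{-5},\qquad\nu\le10^{-5}R_J.\tag{10}$$

Let $N=1000\lceil L\rceil\le2000L$ and $T=(J+1)N$. *Epoch $j$* consists of the times $jN\le t<(j+1)N$. Define $r_t=R_0$ in epoch $0$, and $r_t=R_j/8$ in epoch $j\ge1$.

We prove (6) for all $t\le T$ with this choice of $r_t$. It holds at $t=0$. Let $1\le t\le T$ and assume it at all times $s<t$. If $s<t$ lies in epoch $j$, then (5) and (10) give
$$\|b_s\|\le\gamma R_j+\nu\le R_j/32.\tag{11}$$

*Step 1: the step sizes.* Let $s<t$ lie in epoch $j$, fix $i$, and put $Q=R_j\vee|w_i^\star|$.

If the step size of $i$ has never been doubled, it equals $1/(20\hat z)\le1/(20Q)$. Otherwise let $lN\le s$ be the time of its latest doubling. Then $|w_{lN,i}|\le R_l/2$, so $|w_i^\star|\le R_l$ by (6). Thus again $\eta_{s,i}\le1/(20R_l)\le1/(20Q)$. The other stability conditions follow from (3), (6), (10) and (11). Hence all steps $s<t$ are stable.

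For $i\in S$ we also need a lower bound, and there are two cases.

**(a)** The coordinate has missed no doubling up to time $s$. Then $\eta_{s,i}\ge1/(40R_j)$.

**(b)** It first missed a doubling at a time $lN\le s$, where $l\ge2$. Then $\eta_{s,i}\ge1/(80R_l)$. Since the smaller factor is at most $\alpha$, we also have $|w_{lN,i}|>R_l/2-\alpha^2$. By (6), $|w_{s,i}-w_{lN,i}|\le R_l/4$, so $|w_{s,i}|\ge R_l/8$. Lemma A.1 now gives $D_{s,i}\ge7/640\ge1/100$.

*Step 2: the range, and the coordinates outside the support.* In epoch $j$ we have $\eta_{s,i}\le1/(20R_j)$. By (10), (11) and $\alpha^2\le\nu$,
$$\sum_{s<t}8\eta_{s,i}\big(\alpha^2+\|b_s\|\big)\le\frac{8N}{20}\sum_{j=0}^J\Big(\gamma+\frac{2\nu}{R_j}\Big)\le\frac L5.\tag{12}$$

Suppose that $w_i^\star\ge0$. Then $e_{s,i}\le u_{s,i}^2$. So whenever $u_{s,i}<\alpha$, we have $g_{s,i}\le\alpha^2+\|b_s\|$. Since $1-a\ge e^{-2a}$ on $[0,1/4]$, at such times
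$$u_{s+1,i}\ge u_{s,i}\exp\big(-8\eta_{s,i}(\alpha^2+\|b_s\|)\big).$$
Each excursion of $u_i$ below $\alpha$ begins at a value of at least $3\alpha/4$. By (12) and $\alpha\le1/3$,
$$u_{s,i}\ge\tfrac34\alpha^{6/5}\ge\alpha^{3/2}\qquad(s\le t).$$
By symmetry, $v_{s,i}\ge\alpha^{3/2}$ if $w_i^\star\le0$.

For $i\notin S$ both lower bounds hold. Since $u_{t,i}v_{t,i}\le\alpha^2$, both factors are at most $\sqrt\alpha$, and so $|w_{t,i}|\le\alpha$. For $i\in S$, one fixed factor stays in $[\alpha^{3/2},\alpha^{-1}]$, so its logarithm varies by at most $2.5L$.

*Step 3: on the support.* Suppose that $|e_{t,i}|>r_t$ for some $i\in S$, and let $t-1$ lie in epoch $j$. We have $r_t\ge R_j/16$. By (11) and Lemma A.2, the errors $e_{s,i}$ for $jN\le s\le t$ have a common sign and exceed $r_t$ in absolute value.

In particular $r_{t-1}>r_t$, so $t=(j+1)N$. Throughout epoch $j$, the gradient $g_{s,i}$ has the sign of $e_{s,i}$, and
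$$|g_{s,i}|\ge|e_{s,i}|/2\ge R_j/32 .$$

In case (a), $|h_{s,i}|\ge1/320$ throughout the epoch. The logarithm of each factor therefore changes by at least $\frac78\cdot\frac N{320}>2.5L$, contradicting Step 2.

In case (b), $|e_{s+1,i}|=|e_{s,i}|-D_{s,i}|g_{s,i}|\le(1-\frac1{200})|e_{s,i}|$ throughout the epoch. Hence $|e_{t,i}|\le e^{-5}R_j<r_t$, which is again a contradiction. This completes the induction.

At time $T$, (6) gives $\|(w_T)_{S^c}\|\le\alpha$ and $\|e_T\|\le\zeta$. It remains to treat the case $m\ge10^6\nu$. Then $m=\zeta\ge4R_J$, so every $i\in S$ satisfies
$$|w_{JN,i}|\ge m-R_J/8>R_J/2$$
and misses the doubling at time $JN$. Thus case (b) holds on all of $S$ throughout epoch $J$. We also have $\|e_{JN}\|+2\nu\le M$ and $N\ge200L$. Lemma A.3, with $t_0=JN$ and $\rho=1/100$, finishes the proof. ∎

**Remark (Computing $\hat z$).** The estimate of $M$ in [8, Theorem 2] equals $\hat z=\frac43\|X^{\mathsf T}y/n\|$. Under its assumptions $\gamma\le1/20$ and $\|q\|\le M/5$, inequality (4) gives $\|X^{\mathsf T}y/n-w^\star\|\le M/4$. Hence $M\le\hat z\le5M/3$, as Algorithm 2 requires.
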